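# Spike-and-Slab Posterior Sampling from $O(k\log(d/k))$ Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampling from the spike-and-slab posterior in linear regression with $d$ features, expected sparsity $k$ and $n$ Gaussian measurements. We prove that $n\ge Ck\log(ed/k)+\log^Cd$ measurements suffice for polynomial-time sampling at every noise level, with inverse-polynomial error in total variation. Once $k$ exceeds a fixed power of $\log d$, this is the order of measurements used by efficient sparse recovery. For moderate signal-to-noise ratios, we construct a computable probability density that approximates the marginal likelihood within a polynomial factor, and then convert it into a sampler. For high signal-to-noise ratios, we integrate out the large coefficients and show that a Gibbs sampler converges on the others.

## 1 Introduction

The spike-and-slab prior [MB88] is a standard way to quantify uncertainty in variable selection. In its basic form, the data follow the model
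$$y=X\theta+\sigma\xi,\qquad \theta_i\sim(1-q)\delta_0+qN(0,1),\qquad q=k/d, \tag{1}$$
where $X\in\mathbb R^{n\times d}$ has $N(0,1/n)$ entries, $\xi\sim N(0,I_n)$, and all these variables are independent. The posterior $\Pi(\cdot\mid X,y)$ is a mixture of $2^d$ Gaussians. One can estimate $\theta$ efficiently from $O(k\log(ed/k))$ measurements, but the known samplers have required more.

Yang, Wainwright and Jordan [YWJ16] proved rapid mixing for a related prior under conditions that exclude intermediate signal strengths. Montanari and Wu [MW24] treated multimodal posteriors with $n$ at least proportional to $d$. Kumar, Sarkar, Tian and Zhu handled every $\sigma$, first with $k^3\,\mathrm{polylog}\,d$ measurements [KSTZ25] and then with $k^{3/2}\,\mathrm{polylog}\,d$ [KSTZ26]. The second paper asks for the measurement threshold at which polynomial-time sampling becomes possible for every $\sigma$. Recently, Lee, Xu and Chi [LXC26] obtained a bound that is linear in $k$ up to logarithmic factors.

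There is a specific obstacle to reaching the order $k\log(ed/k)$. A coefficient near the detection threshold has posterior variance of order $\sigma^2\log(d/k)$. Treating $X^TX-I$ as a uniformly small perturbation therefore calls for a restricted isometry constant of order $1/\log(d/k)$. At $n\asymp k\log(ed/k)$, that constant does not tend to zero. In this paper we overcome this obstacle.

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. For every $A>0$ there is a randomized algorithm such that, if $d\ge d_0(A)$, $1\le k\le d/2$, $\sigma>0$ and*
$$Ck\log(ed/k)+\log^Cd\ \le\ n\ \le\ d^2,$$
*then its output law $\widehat\Pi(\cdot\mid X,y)$ satisfies, under (1),*
$$\mathbb E\,\big\|\widehat\Pi(\cdot\mid X,y)-\Pi(\cdot\mid X,y)\big\|_{\rm TV}\le d^{-A}.$$
*The algorithm is given $X,y,k,\sigma$. Its expected running time is polynomial in $d$ and $\log(2+1/\sigma)$.*

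We use real arithmetic, with unit cost for uniform random numbers, elementary functions, and the Gaussian distribution function and its inverse.

Our main construction alternates a linear step with a closed-form separable step under a growing quadratic penalty. This pattern is shared by penalty decomposition [LZ13] and approximate message passing [DMM09]. The analysis uses Gaussian conditioning [Bol14, BM11], developed for many iterations in [LW22], and a second moment computation conditional on the iterates, as in [Bol19]. The passage from approximate counting to sampling is due to Sinclair and Jerrum [SJ89]; see [R+25] for an average-case form. At high signal-to-noise ratio we use the Bochner identity of [BCDP06], after fixing the evident part of the support as in [KSTZ25]. The main new ingredient is Theorem 4.6, which computes the log marginal likelihood with error $O(\log d)$.

Section 2 introduces a way of comparing measures, and Section 3 studies a class of separable posteriors. Sections 4 and 5 give the samplers for $1/\sigma\le\log^{24}d$ and $1/\sigma>\log^{24}d$. Section 6 contains concluding remarks.

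### 1.1 Notation

We divide $y$ and $\theta$ by $\sigma$. Thus the noise has variance one, and the coordinate prior is $\pi=(1-q)\delta_0+qN(0,s^2)$ with $s=1/\sigma$. The standard Gaussian density in any dimension is $\phi$, and $\|\cdot\|$ is the Euclidean or operator norm.

Let $\ell=\log d$. A quantity is *negligible* if it is $d^{-\omega(1)}$ uniformly in all parameters. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

We set $\kappa=4^{-100}$ and then fix, in this order, a small $\varepsilon>0$, a large $b$, and a large $C$. Put $\eta=\ell^{-b}$. The notation $O(\cdot)$ hides constants independent of $\varepsilon,b,C$. The notation $\tilde O(\cdot)$ also hides powers of $\ell$ whose exponents do not depend on $b$ or $C$. In particular, $\tilde O(\eta)=o(1)$. Each fixed positive power of $n$ used below dominates the powers of $\ell$ and $1/\eta$ that occur.

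## 2 A comparison of measures

For a sub-probability measure $P$ and a probability measure $Q$, write $P\preceq Q$ if there is an absolute constant $\alpha\in(0,1]$ such that
$$P(E)\le d^{O(1)}Q(E)^\alpha+\text{negligible}\qquad\text{for all events }E.$$
This relation is transitive. It is preserved by a common Markov kernel and, by Jensen's inequality, by averaging. It transfers negligible events from $Q$ to $P$.

Let $p,q'$ be the densities of $P,Q$. By Cauchy–Schwarz, $\int_Gp^2/q'\le d^{O(1)}$ implies $P|_G\preceq Q$, where $P|_G$ is the unnormalized restriction. Also $Q(p/q'>D)\le1/D$, so $P\preceq Q$ implies
$$P(p/q'>D)\le d^{O(1)}D^{-\alpha}+\text{negligible}. \tag{2}$$

**Lemma 2.1.** *Let $P,Q$ be laws of a sequence of $O(\ell)$ random variables, with conditional densities $p_t,q_t$. Let $G_t$ be an event determined before the $t$-th variable, on which $\int p_t^2/q_t\le D_t$. Suppose that $D_t\ge1$ and $\prod_tD_t\le d^{O(1)}$. Then*
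$$P\Big(E\cap\bigcap_tG_t\Big)\le\Big(Q(E)\prod_tD_t\Big)^{1/2}.$$
*If every $G_t$ holds w.o.p. under $Q$, then $P\preceq Q$.*

*Proof.* The process $\prod_{r\le t}(p_r/q_r)^2\mathbf 1_{G_r}/D_r$ is a $Q$-supermartingale, so Cauchy–Schwarz gives the first claim. Applying it to initial segments shows that the first failure among the $G_t$ has negligible $P$-probability. ∎

We use two Gaussian formulas with this lemma. If $p_t=N(a,I)$ and $q_t=N(a',I)$, the integral is $e^{\|a-a'\|^2}$. If $p_t=N(0,(1+\delta)\varsigma^2I_N)$ and $q_t=N(0,\varsigma^2I_N)$ with $|\delta|<1$, it is $(1-\delta^2)^{-N/2}$.

## 3 A class of separable posteriors

For $z\in\mathbb R$ and $\Gamma>0$, let
$$\nu_{z,\Gamma}(d\vartheta)=\Phi(z,\Gamma)^{-1}e^{z\vartheta-\Gamma\vartheta^2/2}\,\pi(d\vartheta).$$
This is the prior with the penalty $\frac\Gamma2(\vartheta-z/\Gamma)^2$. It is also the posterior given $z=\Gamma\theta+\sqrt\Gamma g$, where $g\sim N(0,1)$. Put
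$$\rho=\frac{s^2}{1+s^2\Gamma},\quad h=\frac{\rho z^2}2,\quad L=\log\frac{1-q}q+\frac12\log(1+s^2\Gamma),\quad p=\frac1{1+e^{L-h}}.$$
Then $\nu_{z,\Gamma}=(1-p)\delta_0+pN(\rho z,\rho)$ and $\Phi=(1-q)(1+e^{h-L})$. The mean, variance and centered cumulant function are
$$m=p\rho z,\qquad v=p\rho\,(1+2(1-p)h),\qquad \Lambda(a)=\log\int e^{a(\vartheta-m)}\,d\nu_{z,\Gamma}.$$
For a vector $z$, these definitions apply coordinatewise and $\nu_{z,\Gamma}$ is a product measure. The next lemma determines the number of measurements.

**Lemma 3.1.** *Let $\theta\sim\pi$ be scalar and $z=\Gamma\theta+\sqrt\Gamma g$. There is an absolute constant $C_0$ such that, for all $s,\Gamma>0$ and $0<|\lambda|\le1/16$, each of*
$$\Gamma\,\mathbb Ev,\qquad \Gamma^2\,\mathbb Ev^2,\qquad \lambda^{-2}\,\mathbb E\Lambda\big(\lambda\Gamma(\theta-m)\big)$$
*is at most $C_0q\log(e/q)$.*

*Proof.* By scaling, assume $\Gamma=1$, so that $\rho\le1$. Given $\theta\ne0$, the variable $h$ has the law of $s^2g^2/2$, whose density is at most $\min\{1/h,1/(s\sqrt h)\}$. Let $F(h)$ be either $h\min\{1,e^{L-h/2}\}$ or $h^2e^{-|rh-L|}$ with $r\in[1/2,3/2]$. Integration gives
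$$\mathbb E[pF(h)]=q\,\mathbb E[F(h)\mid\theta\ne0]=O\Big(q\min\Big\{1+L,\frac{(1+L)^{3/2}}s\Big\}\Big)=O(q\log(e/q)). \tag{3}$$
For the last step, use the first term of the minimum if $s\le1/q$ and the second otherwise. Since $1-p\le\min\{1,e^{L-h}\}$, this bounds $\mathbb Ev$.

Given $z$, write $\theta=\iota(\rho z+\sqrt\rho N)$ with independent $\iota\sim\mathrm{Bernoulli}(p)$ and $N\sim N(0,1)$. Let $\psi(c)=\log\mathbb E[e^{c(\iota-p)}\mid z]$. Cauchy–Schwarz gives $\Lambda(a)\le\frac12\psi(2a\rho z)+a^2$.

Take $a=\lambda(\theta-m)$, so that $\mathbb Ea^2=\lambda^2\mathbb Ev$. As $\psi$ is convex, nonnegative and vanishes at zero,
$$\psi(2a\rho z)\le|\iota-p|\,\big[\psi(8\lambda h)+\psi(-8\lambda h)\big]+\iota\,\psi(\varsigma N),\qquad \varsigma=4\lambda\rho^{3/2}z.$$
We have $\psi''(c)\le e^{-|h-L+c|}$. By Taylor's formula, the bracket is at most $64\lambda^2$ times an average of $h^2e^{-|rh-L|}$ over $r\in[1/2,3/2]$. Also $\mathbb E[|\iota-p|\mid z]\le2p$.

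Next, $\varsigma^2\le32\lambda^2h\le h$, so Jensen's inequality gives
$$\mathbb E_N\psi(\varsigma N)=\mathbb E_N\log\big(p+(1-p)e^{-\varsigma N}\big)\le\log\big(p+(1-p)e^{\varsigma^2/2}\big)\le16\lambda^2h\min\{1,e^{L-h/2}\}.$$
Now (3) bounds the third quantity. Letting $\lambda\to0$ and using Fatou's lemma bounds the second. ∎

We take $C$ so large that $C_0k\log(ed/k)\le\varepsilon n$. In the rest of this section and in Section 4, **assume $s\le\ell^{24}$**. We allow any number $d'\le d$ of coordinates, with $q$ and $\ell$ unchanged.

**Lemma 3.2.** *Let $\Gamma\le d$.*

*(a) There is $1\le V=\tilde O(1)$ such that $v\le V$ and $\Lambda(a)\le Va^2/2$ for all $z,a$.*

*(b) Let $|z|=\tilde O(1)$ and $\Gamma\le2$. On an $\tilde O(\eta)$-neighborhood of $(z,\Gamma)$, the variance is at most $2v(z,\Gamma)$. Between any two points of this neighborhood,*
$$|\delta m|\le v(z,\Gamma)\big(2|\delta z|+\tilde O(1)|\delta\Gamma|\big).$$

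*Proof.* We have $v\le\rho(1+2he^{-|h-L|})=O(s^2\ell)$ and $\Lambda''(a)=v(z+a,\Gamma)$, which proves (a). For $|z|=\tilde O(1)$, the explicit formulas show that the partial derivatives of $\log p$, $\log\rho$ and $\log v$ are $\tilde O(1)$. Since $\partial_zm=v$ and $|m|\le|z|v$, (b) follows. ∎

**Lemma 3.3.** *Let $\theta\sim\pi^{\otimes d'}$ and $z(\Gamma)=\Gamma\theta+\mathcal B(\Gamma)$, where $\mathcal B$ is an independent Brownian motion. W.o.p., for all $0<\Gamma\le\Gamma'\le2$ and $|\lambda|\le1/16$:*

*(a) $\|\theta\|_\infty+\|z(\Gamma)\|_\infty=\tilde O(1)$;*

*(b) $\|\theta-m(\Gamma)\|^2\le\varepsilon n/\Gamma+\tilde O(\sqrt n)$ and $\|v(\Gamma)\|^2\le\varepsilon n/\Gamma^2+\tilde O(\sqrt n)$;*

*(c) $\|m(\Gamma')-m(\Gamma)\|^2\le\varepsilon n(1/\Gamma-1/\Gamma')+\tilde O(\sqrt n)$;*

*(d) $\sum_i\Lambda_i\big(\lambda\Gamma(\theta_i-m_i(\Gamma))\big)\le2\varepsilon n\lambda^2$.*

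*Proof.* Part (a) is a Gaussian tail bound. The process $m_i(\Gamma)$ is a martingale with quadratic variation $\int v_i^2\,d\Gamma$. Hence Lemma 3.1 bounds the expectations in (b) and (c) by the leading terms, and the expectation in (d) by $\varepsilon n\lambda^2$.

After dividing (d) by $\lambda^2$, each left side is a sum of independent nonnegative terms with total mean $\tilde O(k)$. On the event (a), each term is $\tilde O(1)$. Truncation and Bernstein's inequality give upper deviations $\tilde O(\sqrt n)$ w.o.p. A union bound covers a grid of parameters with mesh $d^{-10}$. On (a), the terms are $\tilde O(1)$-Lipschitz in $(z_i,\Gamma,\lambda)$, so the Brownian modulus of continuity covers all parameters. ∎

## 4 A sampler for moderate signal-to-noise ratio

In this section we construct a density $Q$ for the data, prove that it approximates the true density, and use it to sample.

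### 4.1 The peeling method

Let $t_1=\lceil(\log\ell)^2\rceil$ and $T=t_1+\lceil\frac1{200}\log_4n\rceil$. A *guess* is a vector $\mathbf j=(j_0,\dots,j_{t_1})$ with
$$j_0\in(\eta/\sqrt n)\mathbb Z\cap[1,2+s^2],\qquad j_t\in\eta\mathbb Z\cap[-1/\eta,1/\eta]\quad(1\le t\le t_1).$$
Set $j_t=0$ for $t>t_1$. There are $\sqrt n\,d^{o(1)}\le d^2$ guesses. Let $\zeta_t\sim N(0,I_{n-t})$, $1\le t\le T$, be independent random seeds.

**Peeling method for the guess $\mathbf j$:**

Set $W=\sqrt nX$, $\omega_0=y$, $\hat a_0=0$, $\hat c_0=\sqrt n$, $\hat\gamma_{-1}=1$, $\hat\gamma_0=1/j_0$, $z_{-1}=0$, $\Gamma_{-1}=0$ and $t=0$.

1) Multiply $W$ on the left by an orthogonal matrix that depends only on $\omega_t$ and has first row $\omega_t^T/\|\omega_t\|$. Remove the first row of $W$ and call it $o_t$.

2) Set
$$\hat\beta_t=\hat\gamma_t\hat c_t\|\omega_t\|/n,\qquad z_t=z_{t-1}+\hat\beta_to_t+\hat\beta_t^2\hat a_t,\qquad \Gamma_t=\Gamma_{t-1}+\hat\beta_t^2.$$
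Let $m_t$ be the mean of $\nu_t:=\nu_{z_t,\Gamma_t}$. If $t=T$, stop.

3) Increase $t$ by one. Let $u_t$ be the unit vector along $m_{t-1}-\hat a_{t-1}$, or a fixed unit vector if this is zero. Set
$$\hat c_t=\|m_{t-1}-\hat a_{t-1}\|+j_t,\qquad \hat a_t=\hat a_{t-1}+\hat c_tu_t,\qquad \frac1{\hat\gamma_t}=\max\Big\{\frac12,\ \frac1{\hat\gamma_{t-1}}-\frac{\hat c_t^2}n\Big\}.$$

4) Set $\omega_t=-Wu_t$, replace $W$ by $W(I-u_tu_t^T)+\zeta_tu_t^T$, and go to step 1).

**end**

Note that $\hat a_t=m_{t-1}+j_tu_t$. Call $\mathcal F_t=(\omega_r,o_r)_{r\le t}$ the *transcript*, and let $W_T$ be the final matrix. Each step is an orthogonal change of the remaining variables, chosen as a function of those already recorded. Hence $(\sqrt nX,y,\zeta)\mapsto(\mathcal F_T,W_T)$ is, up to null sets, a bijection that preserves Lebesgue measure.

The hatted quantities estimate the following functions of $\theta$. Put $a_0=0$, $c_0=\sqrt n$, $\gamma_{-1}=1$, and
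$$c_t=\langle u_t,\theta-a_{t-1}\rangle,\qquad a_t=a_{t-1}+c_tu_t\qquad(t\ge1),$$
$$x_t=\frac{\theta-a_t}{\sqrt n},\qquad \gamma_t=\frac1{1+\|x_t\|^2},\qquad \beta_t=\frac{\gamma_tc_t\|\omega_t\|}n\qquad(t\ge0).$$
For $t\ge1$ we have $x_t=(I-u_tu_t^T)x_{t-1}$ and $1/\gamma_t=1/\gamma_{t-1}-c_t^2/n$. Let $\mathcal W_x=N(0,(I+xx^T)^{-1})$, and let $P$ denote the true law.

**Lemma 4.1.** *Under $P$, given $\theta$ and the preceding transcript,*
$$\omega_t\sim N\big(0,(\gamma_{t-1}/\gamma_t)I\big),\qquad o_t-\beta_t(\theta-a_t)\sim\mathcal W_{x_t}.$$
*Given $\theta$ and $\mathcal F_t$, the rows that remain after removing $o_t$ are independent with law $\mathcal W_{x_t}$.*

*Proof.* Consider a row $w$ of $W$ and the corresponding entry $\omega$ of $\omega_t$ just before step 1). For $t=0$, their joint density is proportional to $\phi(w)\exp(-\frac12(\langle w,x_0\rangle-\omega)^2)$. For $t\ge1$, by induction, it is proportional to
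$$\phi(w)\phi(\omega)\exp\big(-\tfrac12(\langle w,x_t\rangle-\omega c_t/\sqrt n)^2\big).$$
In both cases, completing the square shows that $\omega\sim N(0,\gamma_{t-1}/\gamma_t)$. It also shows that $w-\gamma_t\omega c_tx_t/\sqrt n$ has law $\mathcal W_{x_t}$ and is independent of $\omega$. The rotation moves the entire conditional mean into the first row. ∎

Define a second model $Q_{\mathbf j}$ by
$$\theta\sim\pi^{\otimes d'},\qquad \omega_t\sim N\big(0,(\hat\gamma_{t-1}/\hat\gamma_t)I\big),\qquad o_t\sim N\big(\hat\beta_t(\theta-\hat a_t),I\big),$$
with $W_T$ an independent standard Gaussian matrix. In this model the posterior given $\mathcal F_t$ is exactly $\nu_t$. Since $\hat\beta_t$ is chosen before the noise in $o_t$, we can realize $z_t$ as $\Gamma_t\theta+\mathcal B(\Gamma_t)$, so Lemma 3.3 applies. Integrating out $\theta$ gives the explicit density
$$\phi(W_T)\ \prod_{t=0}^T\Big[N\big(\omega_t;0,\tfrac{\hat\gamma_{t-1}}{\hat\gamma_t}I\big)\,\phi(o_t+\hat\beta_t\hat a_t)\Big]\ \prod_i\Phi(z_{T,i},\Gamma_T). \tag{4}$$
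Let $Q$ be the average of (4) over all guesses. It is a probability density for $(\sqrt nX,y,\zeta)$, and it can be evaluated in polynomial time.

### 4.2 The guessed steps

For a fixed guess and $t\le t_1$, let $\mathcal A_t$ be the event on which

- $\|\theta\|\le s\sqrt n$ and $|j_0-1/\gamma_0|\le\eta/\sqrt n$;
- $|\hat c_r-c_r|\le\eta$ for all $r\le t$;
- $\big|\gamma_r\|\omega_r\|^2/\gamma_{r-1}-n\big|\le\ell\sqrt n$ for all $r\le t$.

Write $v$ and $\Lambda_i$ for the variance vector and cumulant functions of $\nu_{t_1}$. Let $\mathcal R$ be the event that the following hold at $t=t_1$:

- **(R1)** $\|\theta\|\le s\sqrt n$, $\ \|\theta\|_\infty+\|z_t\|_\infty=\tilde O(1)$, $\ \Gamma_t\in[1/2,2]$, and $\|v\|^2\le5\varepsilon n$.
- **(R2)** $\|m_t-\hat a_t\|\le\eta\sqrt n$, $\ \|a_t-\hat a_t\|\le1$, $\ |1/\gamma_t-1/\hat\gamma_t|\le n^{-1/2}$, and $\|x_t\|^2\le2\varepsilon$.
- **(R3)** $\sum_i\Lambda_i(\lambda(\theta_i-m_{t,i}))\le8\varepsilon n\lambda^2$ for $|\lambda|\le1/32$.

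**Lemma 4.2.** *For each guess and $t\le t_1$, the laws of $(\theta,\mathcal F_t)$ satisfy $P|_{\mathcal A_t}\preceq Q_{\mathbf j}$. Moreover, w.o.p. under $P$, some guess satisfies $\mathcal A_{t_1}\cap\mathcal R$.*

*Proof.* The conditions up to time $t$ imply $1/\gamma_t=\tilde O(1)$, $|c_t|=\tilde O(\sqrt n)$, and
$$\|a_t-\hat a_t\|\le t\eta,\qquad |1/\gamma_t-1/\hat\gamma_t|+|\beta_t-\hat\beta_t|=\tilde O(\eta/\sqrt n).$$
So the means of $o_t$ in the two models differ by $\tilde O(\eta)$, and the variances of $\omega_t$ have ratio $1+\tilde O(\eta/\sqrt n)$. The density of $\mathcal W_{x_t}$ is at most $\gamma_t^{-1/2}\phi$. Lemma 2.1 therefore applies with $D_t=\tilde O(1)$, and $\prod_tD_t\le\ell^{O(t_1)}\le d$. This proves the first claim.

On $\mathcal A_t$ we have $\beta_0^2=\gamma_0+\tilde O(n^{-1/2})$ and $\beta_r^2=\gamma_r-\gamma_{r-1}+\tilde O(n^{-1/2})$ for $1\le r\le t$. Thus
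$$\Gamma_t=\gamma_t+\tilde O(n^{-1/2}). \tag{5}$$
Under $Q_{\mathbf j}$, Lemma 3.2(a) gives $|\langle u_{t+1},\theta-m_t\rangle|=\tilde O(1)$ w.o.p. whenever $\Gamma_t\le2$. By the first claim and a union bound, this estimate and the conclusions of Lemma 3.3 hold w.o.p. under $P$, for all guesses and times satisfying $\mathcal A_t$. Consequently,
$$c_{t+1}=\|m_t-\hat a_t\|+\tilde O(1). \tag{6}$$
The conditions on $\|\theta\|$ and $\|\omega_r\|$ hold w.o.p. for all guesses. By (6), we can successively choose $j_t=\tilde O(1)$ so that $\mathcal A_{t_1}$ holds.

For this guess, $\|\hat a_t-m_{t-1}\|=\tilde O(1)$. Lemma 3.3(c), (5) and (6) give
$$c_{t+1}^2\le\varepsilon n\Big(\frac1{\gamma_{t-1}}-\frac1{\gamma_t}\Big)+\tilde O(\sqrt n)=\varepsilon c_t^2+\tilde O(\sqrt n)\qquad(1\le t\le t_1).$$
Since $c_1^2=\tilde O(n)$ and $\varepsilon^{t_1}=\ell^{-\omega(1)}$, we obtain $\|m_{t_1}-\hat a_{t_1}\|\le\eta\sqrt n$. Lemma 3.3(b) and (5) now yield
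$$\|x_{t_1}\|^2\le\varepsilon(1+\|x_{t_1}\|^2)+\tilde O(\eta).$$
This proves (R2) and shows that $\Gamma_{t_1}\in[1/2,2]$. The other conditions follow from Lemma 3.3. ∎

### 4.3 The remaining steps

Guessing at all $T$ steps could take superpolynomial time. We next show that no guesses are needed after time $t_1$. The errors may grow by a factor of $4$ per step, but the weights of the steps decay much faster.

Fix a guess and a value of $\mathcal F_{t_1}$ with $\nu_{t_1}(\mathcal R)\ge e^{-\ell^2}$. We compare three continuations:

- $P^*$ draws $\theta\sim\nu_{t_1}(\cdot\mid\mathcal R)$ and continues according to Lemma 4.1.
- $H$ is the same as $P^*$, except that $\omega_t\sim N(0,(\hat\gamma_{t-1}/\hat\gamma_t)I)$ and $o_t=\beta_t(\theta-a_t)+g_t$ with $g_t\sim N(0,I)$.
- $Q^*$ is $Q_{\mathbf j}$ conditioned on $\mathcal F_{t_1}$.

Under $P^*$ and $H$, we always have $\|x_t\|^2\le2\varepsilon$ for $t\ge t_1$. For $t>t_1$ we have $\hat a_t=m_{t-1}$.

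Under $H$ and $Q^*$ we reveal each $o_t$ continuously by adjoining a Brownian bridge. Under $H$ this gives $o_t(\tau)=\tau\beta_t(\theta-a_t)+g_t(\tau)$ for $\tau\in[0,1]$, where $g_t$ is a Brownian motion. Let $\mathcal F_{t,\tau}$ be the enlarged transcript, and let $m_{t,\tau}$ be the mean for the parameters
$$z_{t,\tau}=z_{t-1}+\hat\beta_to_t(\tau)+\tau\hat\beta_t^2\hat a_t,\qquad \Gamma_{t,\tau}=\Gamma_{t-1}+\tau\hat\beta_t^2.$$
Define $z^*_{t,\tau},\Gamma^*_{t,\tau},m^*_{t,\tau}$ by the same recursion, started at $(z_{t_1},\Gamma_{t_1})$, with $\beta_t,a_t$ in place of $\hat\beta_t,\hat a_t$. In this definition we round all $\beta_r$ and $c_r$ to multiples of $d^{-10}$. The rounding errors are absorbed in the estimates below.

Put $B=\ell^2\sqrt V$, $\ B_t=4^{t-t_1}B$ and $\eta_t=\eta\kappa^{t-t_1-1}$. For $t_1<t\le T$, our choices give
$$B_T\le n^{1/100},\qquad \eta_{T+1}\sqrt n\le1,\qquad (\eta_t+B_t/\sqrt n)B_t=\tilde O(\eta). \tag{7}$$

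**Lemma 4.3.** *Under $H$, fix a time $(t,\tau)$, possibly the initial time $(t_1,1)$, and an $\mathcal F_{t,\tau}$-measurable unit vector $e$. Then w.o.p.*
$$|\langle e,\theta-m^*_{t,\tau}\rangle|\le B. \tag{8}$$
*Moreover, w.o.p. the following hold for all $t_1<t\le T$ and $\tau\in[0,1]$:*

*(a) $\hat c_t\le\eta_t\sqrt n$, $\ |c_t-\hat c_t|\le B_t$, $\ \|a_t-\hat a_t\|\le2B_t$, and $|1/\gamma_t-1/\hat\gamma_t|\le2/\sqrt n$;*

*(b) $|\hat\beta_t|=O(\eta_t)$ and $|\beta_t-\hat\beta_t|=O(B_t/\sqrt n)$;*

*(c) $\|z_{t,\tau}-z_{t_1}\|_\infty+|\Gamma_{t,\tau}-\Gamma_{t_1}|=\tilde O(\eta)$;*

*(d) $\|m_{t,\tau}-m_{t-1}\|\le\eta_{t+1}\sqrt n$ and $\|m^*_{t,\tau}-m_{t,\tau}\|\le B_t$.*

*Proof.* Let $\mathsf D=\mathrm{diag}(v)$. W.o.p., for all $t>t_1$ and all $\tau$,
$$\|\omega_t\|\le2\sqrt n,\qquad \|g_t(\tau)\|_\infty\le\ell,\qquad \|\mathsf Dg_t(\tau)\|=O(\sqrt{\varepsilon n}).$$
The last bound follows from (R1), Gaussian concentration and Lévy's inequality. On this event $|\beta_r|\le2$ for $r>t_1$, and $|c_r|\le s\sqrt n$ for $r\ge1$. So the vector of rounded parameters takes at most $e^{O(\ell^2)}$ values.

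For a fixed value $\varpi$, let $H_\varpi$ be the model with $\theta\sim\nu_{t_1}$ in which the drifts use these constant parameters. Its posterior is the product measure with parameters $z^*_{t,\tau},\Gamma^*_{t,\tau}$ computed from $\varpi$. By Lemma 3.2(a), (8) fails under $H_\varpi$ with probability at most $2e^{-\ell^4/2}$.

When the true parameters round to $\varpi$, the drifts under $H$ and $H_\varpi$ differ by at most $d^{-5}$. The argument of Lemma 2.1 then gives, for every event $E$,
$$H(E,\ \text{the parameters round to }\varpi)\le\big(2e^{\ell^2}H_\varpi(E)\big)^{1/2}.$$
Summing over $\varpi$ proves (8).

We now prove (a)–(d) by induction on $t$. We assume (8) at each time $(t-1,1)$ with $e=u_t$.

The bound on $\hat c_t$ follows from (R2) at the first step and from (d) afterwards. We have
$$c_t-\hat c_t=\langle u_t,\theta-m^*_{t-1}\rangle+\langle u_t,m^*_{t-1}-m_{t-1}\rangle+\langle u_t,\hat a_{t-1}-a_{t-1}\rangle.$$
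Its absolute value is at most $B+3B_{t-1}\le B_t$. Hence $\|a_t-\hat a_t\|\le2B_t$. By (7), $|c_t^2-\hat c_t^2|/n=\tilde O(\eta/\sqrt n)$. Summing these errors completes (a) and shows that the maximum in step 3) is inactive. Part (b) follows from (a).

By (b) and (7), the vectors $\beta_t\theta$, $\beta_ta_t$ and $\hat\beta_t\hat a_t$ all have sup-norm $\tilde O(\eta)$. Therefore
$$\|o_t(\tau)\|_\infty\le2\ell,\qquad \|\mathsf Do_t(\tau)\|=O(\sqrt{\varepsilon n}).$$
Summing the increments proves (c), and also its analogue for the starred parameters. Lemma 3.2(b) thus bounds differences of means by $2\|\mathsf D\,\delta z\|+\tilde O(\sqrt n)|\delta\Gamma|$. It follows that
$$\|m_{t,\tau}-m_{t-1}\|\le\big(O(\sqrt\varepsilon)+\tilde O(\eta)\big)\eta_t\sqrt n\le\eta_{t+1}\sqrt n.$$
Finally, a complete step $r$ contributes
$$(\beta_r-\hat\beta_r)o_r+(\beta_r^2-\hat\beta_r^2)\hat a_r+\beta_r^2(a_r-\hat a_r)$$
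to $z^*-z$, and $\beta_r^2-\hat\beta_r^2$ to $\Gamma^*-\Gamma$. A partial step obeys the same bounds. Hence
$$\|m^*_{t,\tau}-m_{t,\tau}\|\le\big(O(\sqrt\varepsilon)+\tilde O(\eta)\big)\sum_{t_1<r\le t}B_r\le B_t.\qquad∎$$

**Lemma 4.4.** *(a) $P^*\preceq H$.*

*(b) The marginal laws of $\mathcal F_T$ satisfy $H\preceq Q^*$.*

*(c) Let $\mu$ be the posterior of $\theta$ given $\mathcal F_T$ under $H$, and let $K=\lceil n^{1/20}\rceil$. Then $(d\mu/d\nu_T)(\theta)\le e^K$ w.o.p. under $H$.*

*Proof.* (a) By Lemma 4.3(a), the variances of $\omega_t$ have ratio $1+O(n^{-1/2})$. The density of $\mathcal W_{x_t}$ is at most $2\phi$. So Lemma 2.1 applies with $D_t=O(1)$, and $T=O(\ell)$.

(b) The variables $\omega_t$ have the same conditional law under $H$ and $Q^*$. The conditional mean drifts of $o_t(\tau)$ differ by
$$\Delta_{t,\tau}=\mathbb E_H[\beta_t(\theta-a_t)\mid\mathcal F_{t,\tau}]-\hat\beta_t(m_{t,\tau}-\hat a_t).$$
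Let $e$ be the direction of $\Delta_{t,\tau}$. Then $\|\Delta_{t,\tau}\|=\mathbb E_H[Y\mid\mathcal F_{t,\tau}]$, where
$$Y=\beta_t\langle e,\theta-m_{t,\tau}+\hat a_t-a_t\rangle+(\beta_t-\hat\beta_t)\langle e,m_{t,\tau}-m_{t-1}\rangle.$$
Lemma 4.3 and (7) give $|Y|=\tilde O(\eta)$ w.o.p.

Let $G_{t,\tau}$ be the $\mathcal F_{t,\tau}$-measurable event that $\|\omega_t\|$, $\hat c_t$ and $\|m_{t,\tau}-m_{t-1}\|$ are at most $2\sqrt n$. On this event $|Y|\le d^{O(1)}$ always. By conditional Jensen, $\mathbb E_H[(\|\Delta_{t,\tau}\|-\tilde O(\eta))_+^2;\,G_{t,\tau}]$ is negligible. All the events $G_{t,\tau}$ hold simultaneously w.o.p. Integrating over time and using Markov's inequality, we find that w.o.p.
$$\Xi:=\sum_{t>t_1}\int_0^1\|\Delta_{t,\tau}\|^2\,d\tau\le1.$$
By Girsanov's formula, the likelihood ratio of the transcripts is $e^{\mathcal M+\Xi/2}$, where $\mathcal M$ is a continuous local $H$-martingale with quadratic variation $\Xi$. Thus
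$$\mathbb E_H\big[e^{\mathcal M+\Xi/2};\ \Xi\le1\big]\le\exp(1)\,\mathbb E_He^{\mathcal M-\Xi/2}\le\exp(1),$$
which proves (b).

(c) Let $\delta_t=\beta_t(\theta-a_t)-\hat\beta_t(\theta-\hat a_t)$. This vector is determined before $g_t$, and $\|\delta_t\|=O(B_t)$ w.o.p. So the joint log likelihood ratio of $(\theta,\mathcal F_T)$ is w.o.p. at most
$$\ell^2+\sum_{t>t_1}\big(\langle\delta_t,g_t\rangle+\|\delta_t\|^2/2\big)=\tilde O(B_T^2).$$
The marginal likelihood ratio of $\mathcal F_T$ is below $e^{-\ell^2}$ with $H$-probability at most $e^{-\ell^2}$. Dividing the two ratios and using (7) proves (c). ∎

It remains to compare the laws of the final matrix.

**Lemma 4.5.** *The laws of $(\mathcal F_T,W_T)$ satisfy $H\preceq Q^*$.*

*Proof.* Write $w=\theta-m_T$. Let $\bar v,\bar\Lambda_i$ be the variances and cumulant functions of $\nu_T$. By Lemmas 3.2(b) and 4.3(c), $\|\bar v\|^2\le20\varepsilon n$ and $\bar\Lambda_i(a)\le2\Lambda_i(a)$ for $|a|=\tilde O(1)$. By Lemma 4.3(d), $\|m_T-m_{t_1}\|\le\eta\sqrt n$. We restrict to transcripts with these properties.

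Let $\mathcal G=\mathcal G(\mathcal F_T)$ consist of those $\theta\in\mathcal R$ for which

- $d\mu/d\nu_T\le e^K$, $\ \|w\|_\infty=\tilde O(1)$, and $\|a_T-m_T\|\le K$;
- the projection of $w$ on $\mathrm{span}(u_1,\dots,u_T,m_T)$ has norm at most $K$.

Then $\theta\in\mathcal G$ w.o.p. under $H$. Indeed, the first line follows from Lemmas 4.3 and 4.4(c). The second fails with $\nu_T$-probability at most $e^{-2K}$, by Lemma 3.2(a).

For $\theta\in\mathcal G$ and $|\lambda|\le1/64$, convexity and (R3) give
$$\sum_i\bar\Lambda_i(\lambda w_i)\le32\varepsilon n\lambda^2+\tilde O(\eta^2n\lambda^2)\le33\varepsilon n\lambda^2. \tag{9}$$
For $\theta,\theta'\in\mathcal G$, put $R=\langle w,w'\rangle$. Then $n\langle x_T,x_T'\rangle=R+O(K^2)$ and $|R|\le3\varepsilon n$.

Let $\mathcal L_\theta$ be the density of $W_T$ given $\theta$, relative to the standard Gaussian law. A Gaussian integral gives
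$$\int\mathcal L_\theta\mathcal L_{\theta'}\,\phi=\big(1-\gamma_T\gamma_T'\langle x_T,x_T'\rangle^2\big)^{-(n-T-1)/2}\le e^{1+2R^2/n}\le\sum_\lambda e^{2+\lambda R-n\lambda^2/8}. \tag{10}$$
The sum is over multiples $\lambda$ of $1/n$ with $|\lambda|\le13\varepsilon$. The last inequality follows by taking $\lambda$ nearest to $4R/n$.

Define $\Psi_\lambda(\theta')=\int_{\mathcal G}e^{\lambda R}\mu(d\theta)$. We claim that
$$\Psi_\lambda(\theta')\le e^{2+n\lambda^2/8} \tag{11}$$
for all these $\lambda$ and all $\theta'\in\mathcal G$ outside a set of negligible $\mu$-measure.

If $|\lambda|\ge n^{-1/4}$, then (9) gives $\Psi_\lambda\le\exp(K+33\varepsilon n\lambda^2)$, which suffices.

Suppose that $|\lambda|<n^{-1/4}$. Take $2K$ replicas $w^1,\dots,w^{2K}$, and put $U=\sum_rw^r$ and $Y=\sum_i\bar v_iU_i^2$. On $\mathcal G^{2K}$ we have $\|\lambda U\|_\infty\le\eta$, so $\bar\Lambda_i(\lambda U_i)\le\lambda^2\bar v_iU_i^2$. Hence
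$$\int\Psi_\lambda^{2K}\,d\nu_T\le\int_{\mathcal G^{2K}}e^{\lambda^2Y}\,d\mu^{\otimes2K}.$$
Under $\nu_T^{\otimes2K}$, the $U_i$ are independent, with variance $2K\bar v_i$ and sub-Gaussian variance proxy $2KV$. The inequality $e^x\le1+x+x^2e^x$ for $x\ge0$ therefore gives
$$\log\int e^{Y/K^2}\,d\nu_T^{\otimes2K}\le\frac{2K+O(V^2)}{K^2}\,\|\bar v\|^2\le\frac{3\|\bar v\|^2}K.$$
Now use Jensen's inequality with exponent $\lambda^2K^2\le1$, together with $\mu\le e^K\nu_T$ on $\mathcal G$. This yields
$$\int\Psi_\lambda^{2K}\,d\nu_T\le\exp\big(2K^4\lambda^2+3K\lambda^2\|\bar v\|^2\big)\le\exp\big(1+60\varepsilon Kn\lambda^2\big).$$
By Markov's inequality, (11) fails on a set of $\nu_T$-measure at most $e^{1-4K}$. Its intersection with $\mathcal G$ has $\mu$-measure at most $e^{1-3K}$. A union bound over $\lambda$ proves the claim.

Let $\mathcal G'$ be the subset of $\mathcal G$ on which (11) holds. By (10),
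$$\int\Big(\int_{\mathcal G'}\mathcal L_\theta\,\mu(d\theta)\Big)^2\phi=O(n).$$
So $H\preceq H'$, where $H'$ has the same transcript law as $H$ and an independent standard Gaussian $W_T$. Lemma 4.4(b) gives $H'\preceq Q^*$. ∎

**Theorem 4.6.** *The laws of $(\sqrt nX,y,\zeta)$ satisfy $P\preceq Q$.*

*Proof.* Fix a guess. Let $P'$ draw $(\theta,\mathcal F_{t_1})$ from $Q_{\mathbf j}$ and continue according to Lemma 4.1. Lemma 4.2 gives $P|_{\mathcal A_{t_1}\cap\mathcal R}\preceq P'|_{\mathcal R}$.

Transcripts with $\nu_{t_1}(\mathcal R)<e^{-\ell^2}$ contribute negligible mass to $P'|_{\mathcal R}$. For every other transcript, the conditional measure is at most $P^*$. Lemmas 4.4(a) and 4.5 then give $P'|_{\mathcal R}\preceq Q_{\mathbf j}$ on the data. By Lemma 4.2, it remains only to sum over the at most $d^2$ guesses. ∎

### 4.4 From densities to samples

For $0\le j\le d$, let $Z_j(\theta_{\le j})$ be the density of $y$ given $X$ and the first $j$ coefficients. Subtracting their contribution from $y$ leaves an instance with $d-j$ columns. Let $\hat Z_j(\theta_{\le j})$ be the density $Q$ for this instance, divided by the Gaussian density of its matrix and seeds. Put $\hat Z_d=Z_d$. The seeds are drawn once and then kept fixed.

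**Backtracking method:**

Let $D$ be a sufficiently large power of $d$, depending on $A$.

1) Start at the empty sequence $\varnothing$. Draw a geometric number of steps with mean $D^4$.

2) At each step, with equal probabilities, propose to append a draw from $\pi$ or to delete the last entry. Reject lengths outside $\{0,\dots,d\}$. Otherwise accept with probability $\min\{1,\hat Z_{\rm new}/\hat Z_{\rm old}\}$.

3) If the final sequence has length $d$, output it. Otherwise return to step 1). After $D^2$ failures, output zero.

**end**

**Theorem 4.7.** *If $s\le\ell^{24}$, the backtracking method satisfies the conclusion of Theorem 1.1.*

*Proof.* The walk is reversible for the measure $\mathfrak m=\sum_j(\hat Z_j/Z_0)\pi^{\otimes j}$, whose restriction to level $d$ is the posterior $\Pi$. Since $Q$ is a probability density, the total mass $|\mathfrak m|$ has expectation $d+1$. So $|\mathfrak m|\le D$ except with probability $(d+1)/D$.

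Call $\theta$ *good* if $\hat Z_j\ge Z_j/D$ and $Z_{j-1}\ge Z_j/D$ along all its prefixes. For the true $\theta$, Theorem 4.6 and (2) control the first condition.

For the second, $\mathbb E[Z_j/Z_{j-1}]$ is one plus the $\chi^2$-information between $\theta_j$ and $(X,y,\theta_{<j})$. Revealing the other coefficients can only increase it, and leaves a scalar Gaussian channel. Bounding the output density of that channel below by each mixture component gives $\mathbb E[Z_j/Z_{j-1}]\le2+s^2$. Hence
$$\mathbb E\,\Pi(\text{not good})\le d^{O(1)}D^{-\alpha}+\text{negligible}. \tag{12}$$

Let $\mathsf P$ be the kernel of the walk and $\mathcal E$ its Dirichlet form. Let $f$ be the density, relative to $\mathfrak m$, of the endpoint of one trial. Then
$$\big(I+D^4(I-\mathsf P)\big)f=\mathbf 1_\varnothing/\mathfrak m(\varnothing).$$
Taking the inner product with $f$ gives $D^4\mathcal E(f)\le f(\varnothing)$.

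By reversibility, $\mathfrak m(\varnothing)f(x)$ is the probability that a trial started at $x$ ends at $\varnothing$. The strong Markov property and memorylessness give $f\le f(\varnothing)$, and hence $f(\varnothing)\ge1/|\mathfrak m|$. So if $|\mathfrak m|\le D$, the function $h=f/f(\varnothing)$ satisfies $0\le h\le1$ and $\mathcal E(h)\le D^{-3}$.

The edge measure between levels $j-1$ and $j$ is $\min\{\hat Z_{j-1},\hat Z_j\}\pi^{\otimes j}/(2Z_0)$. On prefixes of good vectors, it is at least $1/(2D^2)$ times the posterior marginal $Z_j\pi^{\otimes j}/Z_0$. Cauchy–Schwarz along the path from the root gives
$$\int_{\rm good}(1-h)^2\,d\Pi\le2dD^2\mathcal E(h)\le2d/D.$$
A successful trial has law proportional to $h\Pi$. Its total variation distance from $\Pi$ is at most
$$1-\int h\,d\Pi\le\Pi(\text{not good})+\sqrt{2d/D}.$$
When this bound is at most $1/2$, each trial succeeds with probability at least $1/(2D)$. The theorem follows from (12). ∎

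## 5 A sampler for high signal-to-noise ratio

We now assume $s>\ell^{24}$. In this case few nonzero coefficients are close to the noise level. Put
$$M=2\ell,\qquad K_0=\lceil n\ell^{-20}\rceil,\qquad K_1=\lceil n\ell^{-12}\rceil,\qquad \delta=\ell^{-5}.$$

We use two known results. An $N\times d$ matrix with independent $N(0,1/N)$ entries has restricted isometry constant below $1/\sqrt{32}$ at order $3k'$ with probability $1-e^{-\Omega(N)}$, once $N$ exceeds a constant times $k'\log(ed/k')$ [BDDW08]. For such a matrix, a $k'$-sparse $\theta$ and noise $e$, iterative hard thresholding has error at most $2^{-r}\|\theta\|+O(\|e\|)$ after $r$ iterations [BD09].

**Reduced Gibbs method:**

1) Run $O(\log s)$ iterations of iterative hard thresholding on the first half of the rows, suitably rescaled, with $k'=\min\{d,\lceil2k+\ell^2\rceil\}$. Call the result $\hat\theta$.

2) Using the other $n_2$ rows $(X_2,y_2)$, set $\tilde\theta=\hat\theta+(n/n_2)X_2^T(y_2-X_2\hat\theta)$. Let $S=\{i:|\tilde\theta_i|>\ell\}$ and $U=S^c$.

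3) Set $\Omega=(I+s^2X_SX_S^T)^{-1}$, $\ G=X_U^T\Omega X_U$, and $\mathcal H(\vartheta)=\frac12\vartheta^TG\vartheta-\vartheta^TX_U^T\Omega y$. Define
$$\mu(d\vartheta)\propto e^{-\mathcal H(\vartheta)}\pi^{\otimes U}(d\vartheta)\quad\text{on }[-M,M]^U.$$
Starting from zero, resample each coordinate from its conditional law under $\mu$ at rate one, until time $K_1$.

4) Given the result $\theta_U=\vartheta$, draw $\theta_S$ from its Gaussian posterior under the prior $N(0,s^2I)$.

**end**

**Lemma 5.1.** *W.o.p. the following hold.*

*(a) The event $\{\theta_i\ne0\text{ for all }i\in S,\ \|\theta_U\|_\infty\le M\}$ has posterior probability one up to a negligible error. Given this event, $\theta_U$ has law $\mu$.*

*(b) $\mu(\|\vartheta\|_0>K_r)\le e^{-K_r/2}$ for $r=0,1$.*

*(c) Every principal submatrix of $J=G-\mathrm{diag}(G)$ of order at most $3K_1$ has norm at most $2\delta$.*

*(d) $|\mathcal H(\vartheta)|=O(K_0\ell^2)$ for all $K_0$-sparse $\vartheta\in[-M,M]^U$.*

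*Proof.* The cited results give $\|\hat\theta-\theta\|=O(\sqrt n)$ w.o.p. Given $\theta$ and the first half of the data, $\tilde\theta_i-\theta_i$ is a sum of $n_2$ independent centered variables of sub-exponential norm $O(n^{-1/2})$. Bernstein's inequality gives $\|\tilde\theta-\theta\|_\infty\le\ell$ w.o.p. The true $\theta$ therefore lies in the event in (a) w.o.p. Markov's inequality and integration over $\theta_S$ prove (a).

The number $N_0$ of indices with $0<|\theta_i|\le M$ is binomial with mean at most $kM/s\le K_0/6$. So $P(N_0>K_r)\le2^{-K_r}$. Markov's inequality and (a) prove (b).

Fix $\theta$ with $N_0\le K_0$ and $\|\theta\|\le s\sqrt n$. When $\|\tilde\theta-\theta\|_\infty\le\ell$, there are at most $2^{K_0}$ possibilities for $S$. For each fixed possibility, $X_U$ is independent of $(X_S,\xi)$, and $\Omega$ has eigenvalues in $[0,1]$. By Bernstein's inequality and a net, all principal submatrices of $G-(\mathrm{tr}\,\Omega/n)I$ of order at most $3K_1$ have norm at most $\delta$, except with probability $\exp(O(K_1\ell)-cn\delta^2)$ for an absolute $c>0$. A union bound over $S$ proves (c).

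For (d), write $X_U^T\Omega y=G\theta_U+X_U^T\Omega(X_S\theta_S+\xi)$. The terms of $\mathcal H$ that involve $G$ are $O(K_0M^2)$ by the preceding bound. Since $\|\Omega X_S\|\le1/s$, the last vector conditionally has independent Gaussian entries of variance $O(1)$. Any $K_0$ of its entries have norm $O(\sqrt{K_0\ell})$, except with probability $e^{-K_0\ell}$. A union bound over $S$ completes the proof. ∎

Let $\mu_i(\cdot\mid\vartheta)$ be the conditional law of coordinate $i$. Let $\nabla_{i,x}f$ be the change in $f$ when that coordinate is set to $x$. Write $\mathsf Lf=\sum_i\int\nabla_{i,x}f\,\mu_i(dx\mid\vartheta)$ for the generator, and put
$$\varphi_i^2=\int(\nabla_{i,x}f)^2\,\mu_i(dx\mid\vartheta),\qquad \mathcal E(f)=\tfrac12\mathbb E_\mu\|\varphi\|^2.$$

**Lemma 5.2.** *On the event of Lemma 5.1, every $f$ with values in $[0,1]$ satisfies*
$$\mathbb E_\mu(\mathsf Lf)^2\ge\tfrac12\mathcal E(f)-O(d^2e^{-K_1/2}).$$

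*Proof.* Let $r_i(\vartheta)$ be the probability that an update changes coordinate $i$. We first show that
$$\sum_ir_i(\vartheta)\le4K_1\qquad\text{for all $K_1$-sparse }\vartheta. \tag{13}$$
Put $R(\vartheta)=\sum_i\mu_i(\{x\ne0\}\mid\vartheta)$. Since $\mathbb E_\mu R=\mathbb E_\mu\|\vartheta\|_0\le2K_0$, some $K_1$-sparse $\vartheta^\circ$ has $R(\vartheta^\circ)\le K_1$. By Lemma 5.1(c), all but $K_1$ entries of $J(\vartheta-\vartheta^\circ)$ are at most $4\delta M$ in absolute value. For those coordinates, the conditional laws at $\vartheta$ and $\vartheta^\circ$ differ by a factor of at most $e^{8\delta M^2}\le2$. Thus $R(\vartheta)\le3K_1$, which gives (13).

Now expand $\mathbb E_\mu(\mathsf Lf)^2$. The diagonal terms sum to $\mathcal E(f)$. The term for $i\ne j$ is $\int\nabla_{i,x_i}f\,\nabla_{j,x_j}f\,dc$, where
$$c=\mu(d\vartheta)\,\mu_i(dx_i\mid\vartheta)\,\mu_j(dx_j\mid\vartheta).$$
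Let $\bar c$ have as its density the geometric mean of the density of $c$ over the group generated by the swaps $\vartheta_i\leftrightarrow x_i$ and $\vartheta_j\leftrightarrow x_j$. The sum of the integrand over an orbit is the square of the mixed second difference of $f$. So its integral against $\bar c$ is nonnegative, and it suffices to bound the integral against $c-\bar c$.

Let $\bar m_i$ be the mean of $\mu_i(\cdot\mid\vartheta)$. Up to terms invariant under the swaps, $\log c$ equals $J_{ij}x_ix_j$ minus the log normalizers of the two conditional laws. Expanding these normalizers gives
$$\log\frac{\bar c}c=J_{ij}\Big[\frac{(x_i+\vartheta_i)(x_j+\vartheta_j)}4-x_ix_j+\frac{\bar m_i(x_j-\vartheta_j)+\bar m_j(x_i-\vartheta_i)}2\Big]+O(J_{ij}^2M^4).$$
In particular, $\bar c\le2c$. States that are not $K_1$-sparse therefore contribute $O(d^2e^{-K_1/2})$.

At a $K_1$-sparse state, the linear terms contribute four expressions $F^TJF'$ with $|F_i|,|F_i'|\le2M\sqrt{r_i}\,\varphi_i$. By (13), such a vector satisfies $\|F\|\le2M\|\varphi\|$ and $\|F\|_1\le4M\sqrt{K_1}\|\varphi\|$. Sorting its entries into blocks writes it as a sum of $K_1$-sparse vectors of total norm $O(M\|\varphi\|)$. Hence these terms are $O(\delta M^2)\|\varphi\|^2$.

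The remainder is at most
$$O(M^4)\sum_{i,j}J_{ij}^2\sqrt{r_ir_j}\,\varphi_i\varphi_j\le O(M^4)\|\varphi\|^2\max_i\sum_jJ_{ij}^2r_j=O(\delta^2M^4)\|\varphi\|^2,$$
again by (13) and Lemma 5.1(c). Since $\delta M^2=o(1)$, the lemma follows. ∎

**Theorem 5.3.** *If $s>\ell^{24}$, the reduced Gibbs method has negligible expected total variation error.*

*Proof.* Work on the event of Lemma 5.1. Let $f_t=e^{t\mathsf L}f_0$, where $f_0$ is an indicator function. Since $\frac d{dt}\mathcal E(f_t)=-2\mathbb E_\mu(\mathsf Lf_t)^2$, Lemma 5.2 shows that $f=f_{K_1}$ satisfies $\mathcal E(f)=O(d^2e^{-K_1/2})$.

Join each $K_0$-sparse vector to zero by deleting its nonzero coordinates in order. Under $\pi$, the nonzero values have total mass at most that of zero. So the vectors whose paths use a given deletion have total prior weight at most $d^{K_0+1}$ times that of the state where the deletion starts.

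By Lemma 5.1(d), passing from prior weights to $\mu$ costs a factor $e^{O(K_0\ell^2)}$. Each deletion also has rate at least $e^{-O(K_0\ell^2)}$. Therefore
$$\mathbb E_\mu\big[|f-f(0)|;\ \|\vartheta\|_0\le K_0\big]\le e^{O(K_0\ell^2)}\,\mathbb E_\mu\sum_i\mu_i(\{0\}\mid\vartheta)\,|\nabla_{i,0}f|\le e^{O(K_0\ell^2)}\sqrt{2d\,\mathcal E(f)}.$$
This is negligible because $K_0\ell^2=o(K_1)$. With Lemma 5.1(b), it shows that $|f(0)-\mathbb E_\mu f_0|$ is negligible, uniformly in $f_0$. Thus step 3) samples $\mu$ with negligible error, and Lemma 5.1(a) completes the proof. ∎

Theorems 4.7 and 5.3 together prove Theorem 1.1.

## 6 Concluding remarks

We have shown that, for $k\ge\log^Cd$, the spike-and-slab posterior can be sampled in polynomial time at every noise level from $O(k\log(ed/k))$ Gaussian measurements. We do not prove a computational lower bound. However, a posterior sample is also an estimator, with twice the optimal mean squared error. A sampler using $o(k\log(d/k))$ measurements at small noise would thus give efficient, noise-tolerant recovery below the usual compressed sensing order. For binary signals there is evidence that such recovery is hard [GZ22].

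Our guarantee is an average over the correctly specified model (1). The constant $C$ and the exponent in the running time are large, and we have not optimized them. It remains open whether the additive term $\log^Cd$ can be removed, and whether the ordinary Gibbs sampler attains the same measurement bound.

## References

- [BD09] T. Blumensath and M. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*, 2009.
- [BCDP06] A.-S. Boudou, P. Caputo, P. Dai Pra and G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.*, 2006.
- [BDDW08] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.
- [BM11] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory*, 2011.
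- [Bol14] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- [Bol19] E. Bolthausen. A Morita type proof of the replica-symmetric formula for SK. In *Statistical Mechanics of Classical and Disordered Systems*, 2019.
- [DMM09] D. Donoho, A. Maleki and A. Montanari. Message-passing algorithms for compressed sensing. *PNAS*, 2009.
- [GZ22] D. Gamarnik and I. Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann. Statist.*, 2022.
- [KSTZ25] S. Kumar, P. Sarkar, K. Tian and Y. Zhu. Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798.
- [KSTZ26] S. Kumar, P. Sarkar, K. Tian and Y. Zhu. High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.
- [LW22] G. Li and Y. Wei. A non-asymptotic framework for approximate message passing in spiked models. Preprint, 2022.
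- [LXC26] I. Lee, X. Xu and Y. Chi. Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602.
- [LZ13] Z. Lu and Y. Zhang. Sparse approximation via penalty decomposition methods. *SIAM J. Optim.*, 2013.
- [MB88] T. Mitchell and J. Beauchamp. Bayesian variable selection in linear regression. *J. Amer. Statist. Assoc.*, 1988.
- [MW24] A. Montanari and Y. Wu. Provably efficient posterior sampling for sparse linear regression via measure decomposition. Preprint, 2024.
- [R+25] D. Rohatgi et al. Taming imperfect process verifiers: a sampling perspective on backtracking. Preprint, 2025.
- [SJ89] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.*, 1989.
- [YWJ16] Y. Yang, M. Wainwright and M. Jordan. On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.*, 2016.
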